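# The two-sided mean kernel: a positive definite kernel over all alignments of time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-sided mean kernel averages over those alignments in which only the shorter sequence repeats its elements. We show that this restriction can be dropped. For a base kernel with positive values, the geometric mean of the length-normalized scores of *all* dynamic time warping alignments is positive definite if and only if the base kernel is infinitely divisible. The proof constructs, for any number of sequences of prescribed lengths, a random multiple alignment in which every pair is aligned exactly uniformly. It also shows that the mean normalized cost satisfies the triangle inequality when the local cost is a metric. Finally, for the Gaussian base kernel, we determine all power means and all positive symmetric first-order weightings of the alignments that give a positive definite kernel.

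## 1 Introduction

Kernel methods apply to time series once a positive definite (p.d.) kernel is available on the set $\mathcal X^*=\bigcup_{l\ge1}\mathcal X^l$ of finite sequences. Here p.d. means that every Gram matrix is positive semidefinite. Such a kernel is usually built from a base kernel $k$ on $\mathcal X$ and from the alignments of dynamic time warping [1], which let both sequences repeat their elements.

Keeping only the best alignment does not give a p.d. kernel. The global alignment (g.a.) kernel [2] sums the scores of all alignments, and is p.d. when $k$ and $k/(1+k)$ are. It is not p.d. for the Gaussian base kernel: Cho and Jang [3] give two series with a negative Gram determinant, and report a proof by Tanaka that the condition on $k/(1+k)$ is necessary. Other p.d. constructions change the terms attached to an alignment [4], or weight the pairs of positions independently of the two lengths [5]. Blondel, Mensch and Vert [6] introduce the mean cost of a uniform alignment, without normalization by length. We shall see that the associated divergence can be negative.

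The closest work is that of Chrysanthos, Beauseroy, Snoussi, Grall and Ferrand [7, 8]. They normalize each score by the length of the alignment and take a *geometric* mean. The result is p.d. for every infinitely divisible base kernel, the Gaussian included. However, only the shorter sequence may repeat elements, so two sequences of equal length are not warped at all. The restriction is central to their proof, which dilates the whole dataset to a common length, and they note that it excludes many applications.

We ask whether the restriction is needed, and show that it is not. The one-sided kernel is the limit of a family of p.d. kernels that use all alignments, and this family contains the plain uniform mean. The reason is a combinatorial fact which, to our knowledge, is new: the uniform laws on pairwise alignments are the marginals of a single law on multiple alignments, whatever the number and the lengths of the sequences.

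## 2 The two-sided mean alignment kernel

### 2.1 Practical case: the Gaussian base kernel

Let $\boldsymbol x$ and $\boldsymbol y$ have lengths $l$ and $m$. An *alignment* $\pi$ is a path from the cell $(1,1)$ to the cell $(l,m)$ with steps $V=(1,0)$, $H=(0,1)$ and $D=(1,1)$. We identify it with its word of steps, and write $\mathcal A_{l,m}$ for the set of alignments. If $\pi$ has $\delta(\pi)$ diagonal steps, it visits $|\pi|=l+m-1-\delta(\pi)$ cells. For real sequences the simplest kernel of our family is

$$k^*(\boldsymbol x,\boldsymbol y)=\exp\Big(-\frac1{|\mathcal A_{l,m}|}\sum_{\pi\in\mathcal A_{l,m}}\frac1{|\pi|}\sum_{(i,j)\in\pi}(x_i-y_j)^2\Big).\tag{1}$$

The exponent equals $-\sum_{i,j}W_{l,m}(i,j)(x_i-y_j)^2$, with weights that depend only on the lengths. For example,

$$W_{2,2}=\frac1{18}\begin{pmatrix}7&2\\2&7\end{pmatrix},\qquad W_{2,3}=\frac1{60}\begin{pmatrix}17&10&3\\3&10&17\end{pmatrix}.$$

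Once the weights are tabulated, an evaluation takes $O(lm)$ operations. Sequences of equal length are now warped too. As a consequence $k^*(\boldsymbol x,\boldsymbol x)<1$ unless $\boldsymbol x$ is constant, and the usual normalization restores a unit diagonal.

### 2.2 Abstract case: weighted alignments and divisible kernels

**Definition 1.** A symmetric kernel $k$ with positive values is *infinitely divisible* if $k^t$ is p.d. for every $t>0$.

Fix $0<\lambda<\infty$. Let $P_{l,m}$ be the law on $\mathcal A_{l,m}$ proportional to $\lambda^{\delta(\pi)}$, which is uniform for $\lambda=1$. Let

$$W_{l,m}(i,j)=\sum_{\pi\ni(i,j)}\frac{P_{l,m}(\pi)}{|\pi|}$$

be the law of a uniformly chosen cell of an alignment drawn from $P_{l,m}$.

**Definition 2.** Let $k$ be a symmetric kernel on $\mathcal X$ with positive values. The *score* of $\pi$ is $\sigma_\pi(\boldsymbol x,\boldsymbol y)=\prod_{(i,j)\in\pi}k(x_i,y_j)^{1/|\pi|}$. The *two-sided mean kernel* is

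$$k^*(\boldsymbol x,\boldsymbol y)=\prod_{\pi\in\mathcal A_{l,m}}\sigma_\pi(\boldsymbol x,\boldsymbol y)^{P_{l,m}(\pi)}=\prod_{i,j}k(x_i,y_j)^{W_{l,m}(i,j)}.\tag{2}$$

The *mean normalized cost* for a local cost $d$ is $\bar d(\boldsymbol x,\boldsymbol y)=\sum_{i,j}W_{l,m}(i,j)\,d(x_i,y_j)$.

Our main result is the following.

**Theorem 1.** *Let $0<\lambda<\infty$ and let $k$ be a symmetric kernel with positive values.*

1. *The kernel $k^*$ is p.d. on $\mathcal X^*$ if and only if $k$ is infinitely divisible. In that case $k^*$ is infinitely divisible.*
2. *Suppose that $k$ is infinitely divisible, with $k(u,u)=1$ and $k(u,v)<1$ for $u\ne v$. Then the Gram matrix of $k^*$ on distinct sequences is singular only if two of them are constant with the same value.*
3. *If $d$ is a metric on $\mathcal X$, then $\bar d(\boldsymbol x,\boldsymbol z)\le\bar d(\boldsymbol x,\boldsymbol y)+\bar d(\boldsymbol y,\boldsymbol z)$ for sequences of any lengths.*

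In particular (1) is p.d. As $\lambda\to\infty$, the law $P_{l,m}$ tends to the uniform law on the alignments with $\min(l,m)-1$ diagonal steps. These are exactly the one-sided alignments, so the positive definiteness proved in [7] follows by passing to the limit.

## 3 Demonstration of the main theorem

### 3.1 Principle

As in [7], we want to write a Gram matrix as a Schur (entrywise) product indexed by a set common to the whole dataset. For this we need one random alignment of all the sequences that induces the law $P_{l,m}$ on every pair.

The obvious candidate fails. Three sequences of length 2 have 13 multiple alignments, and a given pair is aligned diagonally in 3 of them, whereas we need probability $1/3$ when $\lambda=1$. Evolutionary models such as [9] do give joint laws on alignments, but their lengths are random, and conditioning on all the lengths need not preserve the pairwise laws.

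We shall instead obtain the joint law as a stationary law of a Markov chain. This way of producing a coupling goes back to Holley [10], and chains that merge and split blocks are familiar on partitions [11]. Our task is to find moves on overlapping sets under which every pair of sequences evolves autonomously and has the right equilibrium.

### 3.2 Formal definition of multiple alignments

Consider $N$ sequences of lengths $l_1,\dots,l_N$ and put $a_\alpha=l_\alpha-1$. A *column* is a nonempty subset of $\{1,\dots,N\}$, to be read as the set of sequences that advance at a given step. A *multiple alignment* is a list of columns in which each $\alpha$ belongs to exactly $a_\alpha$ columns.

For $\alpha\ne\beta$, read the list in order and write $V$, $H$, $D$ or nothing according as the column contains $\alpha$ only, $\beta$ only, both or neither. The resulting word is the *induced alignment* $\pi_{\alpha\beta}\in\mathcal A_{l_\alpha,l_\beta}$.

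**Theorem 2.** *For every $0<\lambda<\infty$ and all lengths $l_1,\dots,l_N$, there is a random multiple alignment such that $\pi_{\alpha\beta}$ has law $P_{l_\alpha,l_\beta}$ for all $\alpha\ne\beta$. There are also random indices $I_1,\dots,I_N$ such that $I_\alpha$ is uniform on $\{1,\dots,l_\alpha\}$ and $(I_\alpha,I_\beta)$ has law $W_{l_\alpha,l_\beta}$ for all $\alpha\neq\beta$.*

**Combinatorial considerations.** The number of alignments in $\mathcal A_{a+1,b+1}$ with $r$ diagonal steps is

$$A_r=\frac{(a+b-r)!}{r!\,(a-r)!\,(b-r)!},\qquad\text{so that}\qquad\frac{A_{r+1}}{A_r}=\frac{(a-r)(b-r)}{(r+1)(a+b-r)}.\tag{3}$$

Given $\delta(\pi)=r$, the law $P_{a+1,b+1}$ is uniform on these alignments. We can therefore first choose the columns and then put them in random order.

### 3.3 Developments

*Proof of Theorem 2.* Let $\Omega$ be the finite nonempty set of multisets of columns in which each $\alpha$ occurs $a_\alpha$ times. Copies of the same set count as different columns. We define a continuous-time Markov chain on $\Omega$ by three kinds of moves, after which empty sets are discarded.

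- **Merge.** Each unordered pair of columns $C,C'$ is replaced, at rate $\lambda$, by $C\cup C'$ and $C\cap C'$.
- **Split.** For each ordered pair $(C,C')$ of different columns, at rate $1$, the column $C$ is replaced by $C\setminus C'$ and by the singletons of the elements of $C\cap C'$. The column $C'$ is unchanged.
- **Shatter.** Each column is replaced, at rate $2$, by the singletons of its elements.

Every move preserves the number of occurrences of each index. Since $\Omega$ is finite, the chain has a stationary law $\nu$.

Fix $\alpha\ne\beta$, write $a=a_\alpha$ and $b=a_\beta$, and let $K=K_{\alpha\beta}$ be the number of columns containing both $\alpha$ and $\beta$. In a state with $K=r$ there are $a-r$ columns containing $\alpha$ but not $\beta$, and $b-r$ containing $\beta$ but not $\alpha$. In all, $a+b-r$ columns meet $\{\alpha,\beta\}$. We examine the effect of each move on $K$.

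In a merge, consider the intersections of $C$ and $C'$ with $\{\alpha,\beta\}$. If one contains the other, the move leaves this pair of intersections unchanged. Otherwise they are $\{\alpha\}$ and $\{\beta\}$, and $K$ increases by one. This happens at total rate $\lambda(a-r)(b-r)$.

A split lowers $K$ by one if $C$ contains both indices and $C'$ contains at least one, and otherwise leaves $K$ unchanged. There are $r(a+b-r-1)$ such ordered pairs. A shatter lowers $K$ by one if the column contains both indices, and otherwise leaves it unchanged. This contributes rate $2r$.

Thus, whatever the rest of the state, $K$ only makes the transitions

$$r\to r+1\ \text{ at rate }\lambda(a-r)(b-r),\qquad r\to r-1\ \text{ at rate }r(a+b-r+1).$$

Under $\nu$ the flow out of $\{K\le r\}$ equals the flow into it. For $0\le r<\min(a,b)$ this reads

$$\nu(K=r)\,\lambda(a-r)(b-r)=\nu(K=r+1)\,(r+1)(a+b-r).\tag{4}$$

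By (3), $\nu(K=r)$ is proportional to $\lambda^rA_r$. Hence $K$ has the law of $\delta(\pi)$ under $P_{a+1,b+1}$, and this holds for all pairs at once.

Now draw a state from $\nu$. Give each column $C$ an independent uniform time $U_C\in[0,1]$, and list the columns by increasing time. Given the state, the columns meeting $\{\alpha,\beta\}$ appear in uniformly random order. So $\pi_{\alpha\beta}$ is uniform among the alignments with $K$ diagonal steps, and its law is $P_{a+1,b+1}$.

Finally, draw one more independent uniform time $T$ and set

$$I_\alpha=1+\#\{C:\ \alpha\in C,\ U_C<T\}.\tag{5}$$

The rank of $T$ among a given family of other times is uniform and independent of their relative order. Applied to the columns containing $\alpha$, this shows that $I_\alpha$ is uniform. Applied to the columns meeting $\{\alpha,\beta\}$, it shows that $(I_\alpha,I_\beta)$ is a uniformly chosen cell of $\pi_{\alpha\beta}$. ∎

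For three sequences of length 2 and $\lambda=1$, the law $\nu$ gives mass $1/5$ to the single column $\{1,2,3\}$, mass $2/15$ to each of the three states with two columns, and mass $2/5$ to the three singletons. A pair is then aligned diagonally with probability $1/5+2/15=1/3$, as required.

Theorem 2 only controls pairs $\alpha\neq\beta$, that is, the off-diagonal entries of a Gram matrix. Repeating the samples removes this limitation.

**Lemma 1.** *Let $F$ be a symmetric kernel and $g$ a real function on a set $E$. Suppose that for every finite family $u_1,\dots,u_N$ in $E$, repetitions allowed, the matrix with diagonal entries $g(u_\alpha)$ and off-diagonal entries $F(u_\alpha,u_\beta)$ is positive semidefinite. Then $F$ is p.d.*

*Proof.* Given real $c_1,\dots,c_N$, list each $u_\alpha$ a total of $L$ times, each time with coefficient $c_\alpha/L$. The hypothesis gives

$$\sum_{\alpha,\beta}c_\alpha c_\beta F(u_\alpha,u_\beta)+\frac1L\sum_\alpha c_\alpha^2\big(g(u_\alpha)-F(u_\alpha,u_\alpha)\big)\ge0,$$

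and we let $L\to\infty$. ∎

### 3.4 Conclusion of the demonstration

**First property.** Let $k$ be infinitely divisible and let $\boldsymbol x^1,\dots,\boldsymbol x^N$ be sequences. Let $q$ be the law of $(I_1,\dots,I_N)$ in Theorem 2, and put

$$G_{\alpha\beta}=\prod_{\boldsymbol i=(i_1,\dots,i_N)}k\big(x^\alpha_{i_\alpha},x^\beta_{i_\beta}\big)^{q(\boldsymbol i)}.\tag{6}$$

The matrix $G$ is a Schur product of Gram matrices of powers of $k$, so it is positive semidefinite. For $\alpha\ne\beta$ we have $G_{\alpha\beta}=k^*(\boldsymbol x^\alpha,\boldsymbol x^\beta)$ by (2). The diagonal entry $G_{\alpha\alpha}=\prod_ik(x_i^\alpha,x_i^\alpha)^{1/l_\alpha}$ depends only on $\boldsymbol x^\alpha$. By Lemma 1, $k^*$ is p.d. It is infinitely divisible because $(k^*)^t=(k^t)^*$.

Conversely, suppose that $k^*$ is p.d. Fix $z\in\mathcal X$ and let $\boldsymbol x^u=(u,z,\dots,z)$ have length $m$. By (2),

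$$k^*(\boldsymbol x^u,\boldsymbol x^v)=k(u,v)^{t_m}h(u)h(v)$$

for a positive function $h$, where $t_m=W_{m,m}(1,1)\in(0,1/m]$. Hence $k^{t_m}$ is p.d., and so is $k^{nt_m}$ for every positive integer $n$. These exponents are dense in $(0,\infty)$, so $k$ is infinitely divisible.

**Second property.** We use two classical facts. By Schoenberg's theorem [12, Ch. 3], every infinitely divisible kernel $F$ with positive values has the form

$$F(u,v)=\sqrt{F(u,u)F(v,v)}\,e^{-\|\Phi(u)-\Phi(v)\|^2}$$

for a map $\Phi$ into a real Hilbert space. Moreover, a Gaussian Gram matrix at distinct points is nonsingular [13].

Applied to $k$, the first fact gives $k(u,v)=e^{-\|\phi(u)-\phi(v)\|^2}$ with $\phi$ injective. Applied to $k^*$, it gives a map $\Phi$ on $\mathcal X^*$. It suffices to show that if $\boldsymbol x\ne\boldsymbol y$ and $\Phi(\boldsymbol x)=\Phi(\boldsymbol y)$, then both sequences are constant with the same value.

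Let $\boldsymbol x$ and $\boldsymbol y$ have lengths $a+1$ and $b+1$, and put $S(\boldsymbol x,\boldsymbol y)=\sum_{i,j}W_{a+1,b+1}(i,j)\langle\phi(x_i),\phi(y_j)\rangle$. Since the marginals of $W$ are uniform,

$$\|\Phi(\boldsymbol x)-\Phi(\boldsymbol y)\|^2=S(\boldsymbol x,\boldsymbol x)+S(\boldsymbol y,\boldsymbol y)-2S(\boldsymbol x,\boldsymbol y).$$

We compute $S$ from (5) with $N=2$, using Hoeffding's decomposition [14]. Given the state and $T=t$, the variables $\xi_C=\mathbf 1\{U_C<t\}$ are independent Bernoulli variables with mean $t$. The vector $\phi(x_{I_1})$ is a symmetric multilinear polynomial in the $a$ variables $\xi_C$ with $1\in C$. Expanding it at $(t,\dots,t)$ gives

$$\phi(x_{I_1})=\sum_{Q}F_{\boldsymbol x,|Q|}(t)\prod_{C\in Q}(\xi_C-t),$$

where $Q$ runs over the subsets of these $a$ columns. The coefficients $F_{\boldsymbol x,j}$ are polynomials in $t$, which we take to be zero for $j>a$. The first two satisfy

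$$F_{\boldsymbol x,0}(t)=B_{\boldsymbol x}(t):=\sum_{i=0}^a\binom ai t^i(1-t)^{a-i}\phi(x_{i+1}),\qquad aF_{\boldsymbol x,1}=B_{\boldsymbol x}'.$$

The products for different sets $Q$ are orthogonal, and the two sequences share $\binom Kj$ sets of size $j$. Therefore

$$S(\boldsymbol x,\boldsymbol y)=\sum_{j\ge0}\mu_j(a,b)\int_0^1\big(t(1-t)\big)^j\langle F_{\boldsymbol x,j}(t),F_{\boldsymbol y,j}(t)\rangle\,dt,\qquad\mu_j(a,b)=\mathbb E\binom Kj.$$

Each $\mu_j$ is a p.d. kernel on the nonnegative integers. Indeed, in any state for $N$ sequences, associate with $\alpha$ the indicator vector of the $j$-sets of columns that all contain $\alpha$. The Gram matrix of these vectors has off-diagonal entries $\binom{K_{\alpha\beta}}j$ and diagonal entries $\binom{a_\alpha}j$. We average it under $\nu$ and apply Lemma 1.

Writing $\mu_j(a,b)=\langle v_{j,a},v_{j,b}\rangle$, we obtain

$$\|\Phi(\boldsymbol x)-\Phi(\boldsymbol y)\|^2=\sum_{j\ge0}\int_0^1\big(t(1-t)\big)^j\,\big\|v_{j,a}\otimes F_{\boldsymbol x,j}(t)-v_{j,b}\otimes F_{\boldsymbol y,j}(t)\big\|^2dt.$$

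Suppose that this vanishes. Since $\mu_0=1$, the term $j=0$ gives $B_{\boldsymbol x}=B_{\boldsymbol y}=:B$. If $a=b$, then $\boldsymbol x=\boldsymbol y$, because the Bernstein polynomials of degree $a$ are linearly independent and $\phi$ is injective.

If $a\ne b$, we pair the first tensor factor of the term $j=1$ with $v_{1,1}$. By (3), $\mu_1(a,1)=\lambda a/(1+a+\lambda a)$, so

$$\frac{B'}{1+a+\lambda a}=\frac{B'}{1+b+\lambda b}.$$

Thus $B$ is constant. The Bernstein polynomials are independent and sum to one, so all the $\phi(x_i)$ and $\phi(y_j)$ equal this constant. This proves the second property.

**Third property.** Apply Theorem 2 with $N=3$ and take expectations in

$$d(x_{I_1},z_{I_3})\le d(x_{I_1},y_{I_2})+d(y_{I_2},z_{I_3}).\qquad∎$$

## 4 Comparison with other mean kernels

### 4.1 Other means and other weights

One might replace the geometric mean by another power mean, or reward runs of equal steps, as affine gap penalties and pair hidden Markov models do [15]. We show that each of these changes destroys positive definiteness.

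Let $\tau$ be a positive function on $\{\circ,H,V,D\}^2$, invariant under the exchange of $H$ and $V$. The symbol $\circ$ marks the two ends of a word. The associated *first-order weighting* of an alignment with steps $s_1\cdots s_n$ is

$$w(\pi)=\tau(\circ,s_1)\,\tau(s_1,s_2)\cdots\tau(s_n,\circ).$$

For $p\in[-\infty,\infty]$, let $k_{p,\tau}$ be the power mean of order $p$ of the scores $\sigma_\pi$, with weights proportional to $w$. The orders $0$, $1$ and $\infty$ give the geometric mean, the arithmetic mean and the best score.

**Theorem 3.** *Let $\mathcal X=\mathbb R$ and $k(u,v)=e^{-(u-v)^2}$. Then $k_{p,\tau}$ is p.d. on $\mathcal X^*$ if and only if $p=0$ and there is $\lambda\in(0,\infty)$ such that, on every $\mathcal A_{l,m}$, the weight $w(\pi)$ is proportional to $\lambda^{\delta(\pi)}$.*

*Proof.* Sufficiency is Theorem 1. Suppose that $k_{p,\tau}$ is p.d.

*The mean.* Let $\boldsymbol 0^m$ be the zero sequence of length $m$. The kernel equals $1$ on every pair of zero sequences, so they all have the same feature vector. Hence $k_{p,\tau}(\boldsymbol x,\boldsymbol 0^m)=k_{p,\tau}(\boldsymbol x,\boldsymbol 0^1)$ for all $\boldsymbol x$ and $m$.

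Take $\boldsymbol x$ of length $l$ with $x_i=\sqrt\varepsilon$ and all other entries zero. Let $\rho_i(\pi)$ be the proportion of the cells of $\pi$ that lie in row $i$. Then the power mean of $e^{-\varepsilon\rho_i}$ over $\mathcal A_{l,m}$ equals $e^{-\varepsilon/l}$ for every $\varepsilon>0$.

For $l=m=2$, the proportion $\rho_1$ takes the values $1/3$, $1/2$ and $2/3$, each with positive probability. This excludes $p=\pm\infty$. It also excludes finite $p\ne0$, since $\mathbb E\,e^{-p\varepsilon(\rho_1-1/2)}$ would equal $1$ and yet tends to infinity with $\varepsilon$. So $p=0$, and $\mathbb E\rho_i=1/l$ for all $i,l,m$. We shall only use the consequence $\mathbb E(\rho_1-\rho_2)=0$ for $l\geq 2$.

*The weights.* Write $a=l-1\ge1$ and $b=m-1$. Multiplying $\tau(H,\cdot)$ and $\tau(V,\cdot)$ by $c$, and $\tau(D,\cdot)$ by $c^2$, multiplies every weight by $c^{a+b}$. We may therefore assume $\tau(H,H)=\tau(V,V)=1$.

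Every alignment has a unique expression

$$H^{n_0}s_1H^{n_1}\cdots s_aH^{n_a},\qquad s_1,\dots,s_a\in\{V,D\}.$$

If $r$ of the $s_i$ equal $D$, then $n_0+\dots+n_a=M:=b-r$, and $\rho_1-\rho_2=(n_0-n_1)/(M+a+1)$. Put $s_0=s_{a+1}=\circ$ and

$$h_s=\tau(H,s)\tau(s,H),\qquad e(s,s')=\frac{\tau(s,s')}{\tau(s,H)\tau(H,s')}-1>-1,\qquad e_i=e(s_i,s_{i+1}).$$

Then

$$w(\pi)=h_\circ\,h_V^{a-r}h_D^r\prod_{i:\,n_i=0}(1+e_i).\tag{7}$$

It suffices to show that $e(s,s')=0$ for all $s,s'\in\{\circ,V,D\}$ not both equal to $\circ$. The theorem then follows with $\lambda=h_D/h_V$.

Fix the pattern $s_1\cdots s_a$ and put $Z=1/(1-z)$. The generating function of one run is $Z+e_i$, and it becomes $zZ^2$ when the run is weighted by its length. Hence

$$\sum_{n_0+\dots+n_a=M}(n_0-n_1)\prod_{i:\,n_i=0}(1+e_i)=(e_1-e_0)R(M),\qquad R(M)=[z^M]\;zZ^2\prod_{i=2}^a(Z+e_i).$$

The function $R$ is a polynomial in $M$. For $a=1,2,3$ it equals, respectively,

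$$M,\qquad\binom{M+1}2+e_2M,\qquad\binom{M+2}3+(e_2+e_3)\binom{M+1}2+e_2e_3M.$$

The condition $\mathbb E(\rho_1-\rho_2)=0$ now reads

$$\sum_{s_1,\dots,s_a}h_V^{a-r}h_D^r\,(e_1-e_0)\frac{R(b-r)}{b-r+a+1}=0.\tag{8}$$

It holds for all integers $b\ge a$, hence as an identity between rational functions of $b$. The pattern $V^a$ is the only one with $r=0$, and $D^a$ is the only one with $r=a$. The corresponding residues must vanish, so $(e_1-e_0)R(-a-1)=0$ for both patterns.

Let $s\in\{V,D\}$, and write $f=e(\circ,s)$ and $g=e(s,s)$. The case $a=1$ gives $e(s,\circ)=f$. The cases $a=2$ and $a=3$ then give

$$(g-f)(3-3f)=0,\qquad(g-f)\big(-4+6(f+g)-4fg\big)=0.$$

If $g\ne f$, then $f=1$ and $2+2g=0$, contradicting $g>-1$. Therefore

$$e(\circ,s)=e(s,s)=e(s,\circ)\qquad\text{for }s\in\{V,D\}.\tag{9}$$

Let $\theta=\tau(H,V)=\tau(V,H)$. The symmetry between $H$ and $V$ gives

$$1+e(V,V)=\theta^{-2},\qquad1+e(\circ,V)=1+e(V,D)=1+e(D,V)=\theta^{-1}.$$

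By (9) we have $\theta=1$, so $e$ vanishes on every pair involving $V$. In (8) with $a=2$, only the pattern $DV$ can now contribute, and its term is $-h_Vh_D\,e(\circ,D)\binom b2/(b+2)$. Thus $e(\circ,D)=0$, and (9) gives the remaining values. ∎

### 4.2 The mean cost of Blondel, Mensch and Vert

The mean cost of [6] is $c(\boldsymbol x,\boldsymbol y)=\mathbb E\sum_{(i,j)\in\pi}d(x_i,y_j)$ for $\lambda=1$. Their mean-cost divergence is $c(\boldsymbol x,\boldsymbol y)-\frac12c(\boldsymbol x,\boldsymbol x)-\frac12c(\boldsymbol y,\boldsymbol y)$.

This divergence can be negative. Take $d(u,v)=(u-v)^2$, $\boldsymbol x=(0)$ and $\boldsymbol y=(1,-2,1)$. Each of the four cells adjacent to the diagonal lies on 5 of the 13 alignments in $\mathcal A_{3,3}$. So $c(\boldsymbol y,\boldsymbol y)=180/13$, while $c(\boldsymbol x,\boldsymbol y)=6$, and the divergence is $-12/13$.

Dividing by the mean length repairs this.

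**Corollary 1.** *Let $d$ be symmetric and $e^{-d}$ infinitely divisible, and let $\tilde c=c/\mathbb E|\pi|$. Then $e^{-\tilde c}$ is infinitely divisible on $\mathcal X^*$. In particular the divergence formed from $\tilde c$ is a squared Hilbert distance.*

*Proof.* The ratio $\tilde c$ is the mean normalized cost for the law proportional to $|\pi|\lambda^{\delta(\pi)}$. Raise the shatter rate from 2 to 3. The last factor in (4) becomes $a+b-r+1$, so $\nu(K=r)$ becomes proportional to $(a+b-r+1)\lambda^rA_r$. Theorem 2 therefore holds for this law. The argument with (6) applies unchanged, and Schoenberg's theorem gives the last assertion. ∎

### 4.3 Alignments with gaps

Biological sequences call for gaps instead of repetitions. For sequences of lengths $a$ and $b$, a gapped alignment is a word of $\mathcal A_{a+1,b+1}$. Its steps $V$, $H$ and $D$ produce the pairs $(x_i,-)$, $(-,y_j)$ and $(x_i,y_j)$. Given a kernel $k$ on $\mathcal X\cup\{-\}$, its score is the product of $k$ over these pairs.

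Sums of such scores are classical kernels [16]. Theorem 2 allows us to divide by the number of alignments, although that number depends jointly on both lengths.

**Corollary 2.** *Let $k$ be p.d. on $\mathcal X\cup\{-\}$ with $k(-,-)=1$. Then the arithmetic mean of the gapped scores under $P_{a+1,b+1}$ is p.d. If $k$ is positive and infinitely divisible, their geometric mean is p.d. too.*

*Proof.* Apply Theorem 2 with $a_\alpha$ equal to the length of $\boldsymbol x^\alpha$. Write the elements of $\boldsymbol x^\alpha$ in the columns containing $\alpha$, and gaps in the others. The Schur product over the columns of the Gram matrices of $k$ is positive semidefinite. Its off-diagonal entries are the scores of the $\pi_{\alpha\beta}$, because $k(-,-)=1$. Its diagonal entries are $\prod_ik(x_i^\alpha,x_i^\alpha)$.

Take the entrywise arithmetic or geometric mean over the multiple alignment. In the geometric case this is a Schur product of Gram matrices of powers of $k$. In both cases Lemma 1 applies. ∎

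## 5 Conclusion

The positive definiteness of the mean alignment kernel does not depend on one-sidedness. All alignments may be used, with any positive weight on diagonal steps, under the same condition of infinite divisibility, and the one-sided kernel is recovered as this weight tends to infinity. For the Gaussian base kernel, these are the only p.d. kernels among power means with positive symmetric first-order weights. The positive results all come from one construction, a random multiple alignment with prescribed lengths and prescribed pairwise laws.

We have run no experiments and make no claim about classification accuracy. The weights do not adapt to the data, and the unnormalized mean cost was found in [6] to classify less well than soft dynamic time warping. It remains to be seen whether tuning $\lambda$ improves on the one-sided kernel in practice.
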